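# Nearly Tight Bounds for Differential Privacy on Fully-Dynamic Data of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When items are both inserted and deleted, a dataset can stay small while its history grows long. Qiu and Yi showed that linear queries on such data can be answered privately with the static error for the current size, up to factors polylogarithmic in the length of the history. We study how far these factors can be reduced, measuring the error of one query at one time.

Fix $\varepsilon$, let $0\le\delta\le 1/T$, and consider streams of length $T$ whose dataset never has more than $n$ items. For large $n$ and $T$, we prove that counting requires error $\Omega(\min\{n,\sqrt{n\log T},\log^{1.5}T\})$, and we match this bound up to a factor $\log^{o(1)}T$. The algorithm is a black-box construction. It makes any pure-DP mechanism with square-root error fully dynamic at the price of a factor $\log^{1/2+o(1)}T$, apart from logarithms of the current size and a polylogarithmic additive term. The exponent $1/2$ cannot be lowered, whatever polylogarithmic additive term is allowed.

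**Keywords:** Differential privacy · Dynamic data · Linear query · Lower bound

## 1 Introduction

### 1.1 Linear Queries on Static Data

A dataset $D$ is a multiset over a finite domain $\mathcal X$. Two datasets are neighbors if adding one item to one of them gives the other.

**Definition 1 (Differential privacy [2]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in Y]\le e^\varepsilon\Pr[\mathcal M(D')\in Y]+\delta$ for all neighbors $D,D'$ and all events $Y$. When $\delta=0$ we write $\varepsilon$-DP.

A function $f:\mathcal X\to[0,1]$ defines the linear query $f(D)=\sum_{x\in D}f(x)$. Let $\mathcal Q$ be a class of such queries. A mechanism has *error* $\alpha$ if each answer is within $\alpha$ of the truth with probability at least $2/3$. It has *RMS error* $\alpha$ if each answer has mean squared error at most $\alpha^2$, which implies error $2\alpha$. Logarithms are binary, and $c,C$ denote positive absolute constants.

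To describe square-root error, we say that $\mathcal Q$ has *static cost* $A\ge1$ if, for every $\varepsilon\in(0,1]$, some $\varepsilon$-DP mechanism satisfies
$$\mathbf E\,(\mathcal M_f(D)-f(D))^2\le \frac A\varepsilon\Big(|D|+\frac A\varepsilon\Big)\qquad\text{for all }D\text{ and }f\in\mathcal Q. \tag{1}$$

**Basic counting.** The single query $f\equiv1$ has static cost $\sqrt2$, by the Laplace mechanism.

**Arbitrary queries.** Square-root error for $\delta>0$ is due to Hardt and Rothblum [3]. Fitzsimons [4] recently obtained it for $\delta=0$. His theorem gives every finite class static cost $O(\log(2|\mathcal X|)\log(2|\mathcal Q|))$, as we check in Appendix A.

### 1.2 Insertion-Only Streams

Under continual observation [5, 6], each of $T$ timestamps brings one update or none. The mechanism must answer queries on the current dataset $D_t$ immediately. Two streams are neighbors if they differ at one timestamp, where one has an update and the other does not. Privacy applies to all outputs jointly.

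Write $n_t=|D_t|$, and let $N_t$ be the number of updates so far. As in Qiu and Yi [1], an error bound must hold for every fixed stream at each single time.

Without deletions, a small dataset is easier to count than a large one. For fixed $\varepsilon$, the binary tree mechanism [5, 6] has error $O(\log^{1.5}T)$. Private partitioning reduces this to $O(\log^{1.5}n_t+\log T)$ [7], and to $O(\log^{1.5}n_t+\log t)$ on infinite streams [1]. For the maximum error over all times, Cohen et al. [8] proved a lower bound of $\Omega(\min\{n_T,\log T\})$.

### 1.3 Fully-Dynamic Streams

In a fully-dynamic stream, an update may also delete an item that is present. Qiu and Yi [1] asked for error that depends on $n_t$ instead of $N_t$, and gave a black-box construction that achieves this up to polylogarithmic factors. For a static mechanism with square-root error, their Theorem 11 loses a factor of about $\log^{4.5}N_t$, which they did not try to optimize. For basic counting their bound is $O(\log^{1.5}N_t+\log t)$, which does not improve when $n_t$ is small.

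Call a stream *$n$-bounded* if $n_t\le n$ at all times. Table 1 compares the bounds for counting on such streams.

| Source | Stream model | Error |
|---|---|---|
| [7], [1] | insertion-only, $n$-bounded | $O(\log^{1.5}n+\log T)$ |
| [5], [6], [1] | fully-dynamic, $n$-bounded | $O(\min\{n,\log^{1.5}T\})$ |
| [9] | no bound on the size | $\Omega(\log^{1.5}T)$ (RMS) |
| New | fully-dynamic, $n$-bounded | $\Omega(\min\{n,\sqrt{n\log T},\log^{1.5}T\})$ |
| New | fully-dynamic, $n$-bounded | at most $\min\{n,\sqrt{n\log T},\log^{1.5}T\}\cdot\log^{o(1)}T$ |

*Table 1: Basic counting for fixed $\varepsilon$, $0\le\delta\le1/T$, and large $n,T$. The upper bound $n$ comes from always answering zero.*

**Basic counting.** Let $\ell=\min\{\log T,\log(1/\delta)\}$ and
$$\alpha^*=\min\Big\{n,\ \sqrt{\frac{n\log T}{\varepsilon}},\ \frac{\sqrt\ell\,\log T}{\varepsilon}\Big\}. \tag{2}$$
Suppose that $n,T$ are large, $1/\log T\le\varepsilon\le1$ and $\delta\le(\varepsilon/\log T)^2$. We show that the optimal error lies between $c\alpha^*$ and $\alpha^*\log^{o(1)}T$ (Theorem 6 and Corollary 13).

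In the setting of Table 1, the $\log^{1.5}$ term of [1] is therefore necessary once the dataset may hold $\log^2T$ items. Without deletions, that many items can be counted with error $O(\log T)$. For smaller $n$, both sides of the bound move. At $n=\log^{4/3}T$, for example, the earlier upper bound is the trivial one, while the optimum is $\log^{7/6+o(1)}T$.

**Arbitrary queries.** For any class of static cost $A$, we give an $\varepsilon$-DP fully-dynamic mechanism with RMS error $\sqrt{\kappa_t(n_t+\kappa_t)}$, where
$$\kappa_t=\frac A\varepsilon\,\log^{1+o(1)}T\cdot\log^3(n_t+2/\varepsilon)$$
(Theorem 12). It needs no advance bound on the size. Conversely, for fixed $\varepsilon$ and $\delta\le1/T$, some class of at most $n$ queries requires RMS error $\Omega(\sqrt{n\log T})$ whenever $C\log^2T/\varepsilon\le n\le\sqrt T$ (Theorem 7). So the length of the history must enter multiplicatively, and its optimal exponent is $1/2$.

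Our upper bounds are stated in terms of $T$, so they should be compared with [1] on streams where $\log N_t=\Theta(\log t)$. They are not claimed to hold at all times simultaneously. We do not know whether the factor $\log^{o(1)}T$ is necessary.

**Earlier lower bounds.** Henzinger, Upadhyay and Upadhyay [10] determined the mean squared error of continual counting for fixed $\delta$. Bairaktari, Dahl and Larsen [11] determined the maximum error for fixed $\delta$ and for $\delta=0$. Harrison and Leeman [9] settled both measures for general $\delta$.

These results allow the count to be as large as $T$. The centering argument in Section 3.3 transfers [9] to $n\ge C\log^2T$. For smaller $n$, shortening the horizon in that argument gives only $n^{3/4}$.

Like [9, 11] and the earlier tree decoder of Ghazi et al. [12], we collect evidence along a root-to-leaf path and apply group privacy. The new difficulty is that a small dataset cannot hide an update at a uniformly random time. We hide it at a pivotal leaf of a recursive majority tree. We then control the mechanism's bias by varying the distribution of that leaf.

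**Earlier algorithms.** Our algorithm groups the current items by age, as the online interval tree of [1] does, and applies private partitioning [7, 1] to each group. It gives most groups a small privacy budget and a few random groups a large one. This follows the idea of precision sampling [13], and we combine the estimates as in multilevel Monte Carlo [14]. Error that scales with the answer has also been studied for static queries [15] and for other statistics of turnstile streams [16].

## 2 Existing Tools

### 2.1 Composition and Group Privacy

Privacy parameters add under sequential composition, even when later mechanisms depend on earlier outputs [2]. If two inputs are joined by a chain of $k$ neighbors, the inequality in Definition 1 holds with parameters $(k\varepsilon,\,e^{k\varepsilon}\delta/\varepsilon)$.

### 2.2 Dense Updates

For a horizon below $2^L$, the binary tree mechanism [5, 6] releases the noisy net change of the count over each dyadic interval. Every prefix is a union of at most $L$ such intervals, and every timestamp lies in at most $L$ of them.

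With the better of Laplace and Gaussian noise, the RMS error is $O(\sqrt\ell\log T/\varepsilon)$. With Laplace noise the mechanism is $\varepsilon$-DP. In that case Bernstein's inequality and a union bound show that, with probability $1-\beta$, all errors are at most
$$C\,L\,(L+\log(1/\beta))/\varepsilon. \tag{3}$$

Section 3.3 uses the following special case of a known lower bound.

**Theorem 2 ([9, Theorem 1]).** Let $\varepsilon\le1$, $\varepsilon m\ge C$ and $\delta\le1/m$. For every $(\varepsilon,\delta)$-DP mechanism for the prefix sums of $m$ bits, some input has expected squared error at least $c\log^3(\varepsilon m)/\varepsilon^2$, averaged over the $m$ prefixes.

### 2.3 Sparse Updates

The sparse vector technique (SVT) adds $\mathrm{Lap}(2/\varepsilon)$ noise to a threshold and fresh $\mathrm{Lap}(4/\varepsilon)$ noise to each of a sequence of sensitivity-one queries. It halts at the first noisy query above the noisy threshold, and is $\varepsilon$-DP [2].

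Private partitioning starts a new SVT run whenever the previous run halts or a public deadline arrives. If each run looks only at the updates since its own start, the list of restart times is $\varepsilon$-DP. This follows from adaptive parallel composition [1, Theorem 6].

## 3 New Lower Bounds for Fully-Dynamic Streams

The bounds in this section hold even if the mechanism sees the whole stream in advance.

### 3.1 Majority Streams

Take a complete ternary tree of depth $h$. A *labeling* assigns a sign to every node so that each internal node has exactly one child of the opposite sign, its *dissenter*. These are the usual hard inputs for recursive majority [17]. A labeling is specified by the sign of the root and the position, in $\{0,1,2\}$, of every dissenter.

The signs of the leaves below a node sum to the sign of that node. A proper prefix of the leaves is a union of at most two subtrees per level. Hence every prefix sum lies in $[-2h,2h]$.

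Fix an integer $g\ge1$. The stream of a labeling starts with $2gh$ insertions of a single item. It then visits the leaves from left to right, making $g$ insertions at a positive leaf and $g$ deletions at a negative one. This stream is valid and $4gh$-bounded, and its length is $g(2h+3^h)$. We identify each leaf with its last timestamp.

Let $\sigma$ be a uniformly random labeling with a positive root. Independently, draw bits $\omega_1,\dots,\omega_h$, each equal to $1$ with probability $p$. They define a walk $v_0,\dots,v_h$ from the root. If the dissenter of $v_{j-1}$ has position $z$, then $v_j$ is the child in position $z+1$ when $\omega_j=1$, and in position $z+2$ when $\omega_j=0$, modulo $3$. We use the following notation.

- $u_j$ is the positive child of $v_{j-1}$ that the walk does not take.
- $b_j$ is $1$ if $u_j$ lies to the right of $v_j$, and $0$ otherwise.
- $\nu_u$ is the distribution of the leaf reached by a fresh walk of this kind from a node $u$. It depends only on $p$ and the labels in the subtree of $u$.

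Let $\sigma'$ be obtained from $\sigma$ by flipping $v_0,\dots,v_h$. This is again a labeling, in which $u_j$ is the dissenter of $v_{j-1}$. Write $n_t$ and $n'_t$ for the counts in the two streams.

**Lemma 3.** The following hold.

1. The two streams are joined by a chain of $2g$ neighbors, all valid and $4gh$-bounded. At every leaf $t$ below $u_j$ we have $n_t-n'_t=2gb_j$.
2. Both $u_j$ and $\nu_{u_j}$ are determined by $(\sigma',\omega_{<j})$, and $b_j$ is determined by $(\sigma',\omega_{\le j})$.
3. The labeling $\sigma'$ is independent of $\omega$.
4. $\mathbf E[(\omega_j-p)b_j]=p(1-p)/3$.

*Proof.* (1) The only leaf that changes is $v_h$. Remove its $g$ insertions one at a time, then add its $g$ deletions one at a time. Every intermediate count lies between the two original counts. The leaves below $u_j$ come after $v_h$ exactly when $b_j=1$.

(2) Given $v_{j-1}$, the labeling $\sigma'$ identifies $u_j$ as its dissenter. Then $v_j$ is the cyclic predecessor of $u_j$ if $\omega_j=1$, and its cyclic successor otherwise. The subtree of $u_j$ is the same in both labelings. The claim follows by induction on $j$.

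(3) For fixed $\omega$, part (2) shows that $\sigma\mapsto\sigma'$ is injective. It is therefore a bijection onto the labelings with a negative root, so $\sigma'$ is uniform given $\omega$.

(4) The position of the dissenter of $v_{j-1}$ in $\sigma$ is uniform and independent of $\omega_j$. Thus $b_j=1$ has probability $2/3$ when $\omega_j=1$, and $1/3$ when $\omega_j=0$. ∎

By part (3), an output computed from $\sigma'$ says nothing about $\omega$. We next show that an accurate output computed from $\sigma$ helps an observer who knows $\sigma'$ to predict $\omega$, one bit at a time.

### 3.2 Basic Counting

Let $\mathcal M$ be a mechanism whose answer, at each time of each $4gh$-bounded stream, is within $\alpha$ with probability at least $63/64$. Put $\tau=\alpha+2g$, and let $\psi$ clip its argument to $[-\tau,\tau]$. For an output vector $Y$, define
$$Z_t=\psi(Y_t-n_t),\qquad \bar Z(u)=\sum_t\nu_u(t)Z_t,\qquad X_j=\sum_t\nu_{u_j}(t)\,\psi(Y_t-n'_t)-\bar Z(u_{j-1}),$$
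where $\bar Z(u_0)$ means $0$. By parts (1) and (2) of Lemma 3, $X_j$ is a function of $(Y,\sigma',\omega_{<j})$.

**Lemma 4.** Suppose $\tau\le gh/24$, and let $Y=\mathcal M(\sigma)$. For some $p\in[1/4,3/4]$,
$$\mathbf E\sum_{j=1}^h(\omega_j-p)X_j\ge\frac{gh}{16}\qquad\text{and}\qquad \mathbf E\sum_{j=1}^hX_j^2\le33\tau^2+12g^2h.$$

*Proof.* Here $\omega$ is independent of $(\sigma,Y)$. Let $\Delta_j$ be the value of $\bar Z$ at the child of $v_{j-1}$ selected by $\omega_j=1$, minus its value at the child selected by $\omega_j=0$. This is a function of $(\sigma,Y,\omega_{<j})$. Since $\bar Z(v_{j-1})$ averages those two values with weights $p$ and $1-p$,
$$\bar Z(v_j)-\bar Z(v_{j-1})=(\omega_j-p)\Delta_j,\qquad \bar Z(u_j)-\bar Z(v_{j-1})=(1-\omega_j-p)\Delta_j. \tag{4}$$
In particular, $\bar Z(v_j)$ is a martingale ending at $Z_{v_h}\in[-\tau,\tau]$. For $p\in[1/4,3/4]$ we have $p(1-p)\ge3/16$, so orthogonality of the increments gives
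$$\sum_j\mathbf E\Delta_j^2\le16\tau^2/3. \tag{5}$$

**Choice of $p$.** The function $\phi(p)=\mathbf EZ_{v_h}$ is a polynomial in $p$, bounded by $\tau$ in absolute value on $[0,1]$. Differentiating the law of $\omega$, as in the Margulis–Russo formula [18], and using (4) gives
$$\phi'(p)=\sum_j\frac{\mathbf E[(\omega_j-p)Z_{v_h}]}{p(1-p)}=\sum_j\mathbf E\Delta_j.$$
By the mean value theorem, some $p\in[1/4,3/4]$ has $\phi'(p)\le4\tau$. Fix this $p$. The second identity in (4) then yields
$$\sum_j\mathbf E[(\omega_j-p)\bar Z(u_j)]=-p(1-p)\sum_j\mathbf E\Delta_j\ge-4\tau\,p(1-p). \tag{6}$$

**First moment.** For a leaf $t$ below $u_j$, the difference $\psi(Y_t-n'_t)-Z_t$ lies in $[0,2gb_j]$. It equals $2gb_j$ whenever $|Y_t-n_t|\le\alpha$. The accuracy guarantee holds conditionally on $(\sigma,\omega)$, so
$$X_j=\bar Z(u_j)-\bar Z(u_{j-1})+2gb_j-e_j,\qquad 0\le e_j\le2gb_j,\qquad \mathbf Ee_j\le g/32. \tag{7}$$
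The term $\bar Z(u_{j-1})$ is independent of $\omega_j$. Combining (6), (7) and Lemma 3(4),
$$\mathbf E\sum_j(\omega_j-p)X_j\ge p(1-p)\Big(\frac{2gh}3-4\tau\Big)-\frac{gh}{32}\ge\frac{3gh}{32}-\frac{gh}{32}=\frac{gh}{16}.$$

**Second moment.** We have $|X_1|\le\tau$. For $j\ge2$, equation (4) gives $|\bar Z(u_j)-\bar Z(v_{j-1})|\le|\Delta_j|$ and $|\bar Z(v_{j-1})-\bar Z(u_{j-1})|=|\Delta_{j-1}|$. By (7), $X_j^2\le3(\Delta_j^2+\Delta_{j-1}^2+4g^2)$. Summing and applying (5) completes the proof. ∎

**Lemma 5.** Suppose also that $\mathcal M$ is $(\varepsilon,\delta)$-DP for some $\varepsilon>0$, and put $\rho=2g\varepsilon$. If $h\ge3072(\rho+3)$ and $e^\rho\delta/\varepsilon\le1/h$, then
$$\alpha\ge\frac{gh}{200\sqrt{\rho+3}}.$$

*Proof.* We first show that $\tau\ge gh/(92\sqrt{\rho+3})$. This is immediate if $\tau>gh/24$. Otherwise take $p$ from Lemma 4, and set
$$V=33\tau^2+12g^2h,\qquad \mu=\frac{gh}{4V},\qquad W=\sum_{j=1}^h\Big(\mu(\omega_j-p)X_j-\frac{\mu^2X_j^2}8\Big).$$
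The score $W$ is a fixed function of $(Y,\sigma',\omega)$. Each summand is at most $2$, so $W\le2h$.

Suppose first that $Y=\mathcal M(\sigma')$. By Lemma 3(3), $\omega$ is independent of $(Y,\sigma')$. Since $X_j$ is a function of $(Y,\sigma',\omega_{<j})$, applying Hoeffding's lemma to each bit in turn gives $\mathbf Ee^W\le1$. Thus $\Pr[W>y]\le e^{-y}$.

Now let $Y=\mathcal M(\sigma)$. Group privacy, applied for each fixed $(\sigma,\omega)$, gives $\Pr[W>y]\le e^{\rho-y}+1/h$. Therefore
$$\mathbf EW\le\int_0^{2h}\Pr[W>y]\,dy\le\rho+3.$$
On the other hand, Lemma 4 gives $\mathbf EW\ge\mu gh/16-\mu^2V/8=g^2h^2/(128V)$. Hence
$$33\tau^2+12g^2h\ge\frac{g^2h^2}{128(\rho+3)}.$$
By the assumption on $h$, the term $12g^2h$ is at most half of the right side. Since $33\cdot256<92^2$, the bound on $\tau$ follows.

The same assumption gives $2g\le gh/(200\sqrt{\rho+3})$. Subtracting this from $\tau$ proves the lemma. ∎

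**Theorem 6.** Let $n$ and $T$ exceed an absolute constant. Let $T^{-1/4}\le\varepsilon\le1$ and $0\le\delta\le(\varepsilon/\log T)^2$. Every $(\varepsilon,\delta)$-DP mechanism for basic counting on $n$-bounded fully-dynamic streams of length $T$ has error $\Omega(\alpha^*)$, with $\alpha^*$ as in (2).

*Proof.* The median of a constant number $r_0$ of independent runs fails with probability at most $1/64$, and is $(r_0\varepsilon,r_0\delta)$-DP. We apply Lemma 5 to it with
$$h=\min\{\lfloor n/4\rfloor,\lfloor\tfrac12\log_3T\rfloor\},\qquad g=\min\{\lfloor n/(4h)\rfloor,\lfloor c\ell/\varepsilon\rfloor\},$$
where $c$ is small. Since $\ell\ge2\log\log T$, we have $g\ge1$. The streams are $n$-bounded and have length at most $2g\sqrt T\le T$. We pad them with empty timestamps.

Here $\rho=2gr_0\varepsilon\le2r_0c\ell$, so $e^\rho\delta/\varepsilon\le\sqrt\delta/\varepsilon\le1/h$. If $h=\lfloor n/4\rfloor$, then $g=1$ and $\rho\le2r_0$. Otherwise $h=\Theta(\log T)$. In both cases $h\ge3072(\rho+3)$, and Lemma 5 gives
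$$\alpha=\Omega\big(\min\{gh,\ h\sqrt{g/\varepsilon}\}\big).$$

If $g=\lfloor n/(4h)\rfloor$, this is $\Omega(\min\{n,\sqrt{nh/\varepsilon}\})$. As $h=\Theta(\min\{n,\log T\})$ and $\varepsilon\le1$, it is $\Omega(\min\{n,\sqrt{n\log T/\varepsilon}\})$. Otherwise $g=\Theta(\ell/\varepsilon)$ and $h=\Theta(\log T)$, and the bound is $\Omega(\sqrt\ell\log T/\varepsilon)$. ∎

### 3.3 Arbitrary Queries

The error of one counter stops growing at $n=\log^2T/\varepsilon$. To continue the square-root bound beyond this point, we use many counters. We keep each one small by subtracting a private estimate of its value.

**Theorem 7.** Let $T$ be large, $T^{-1/4}\le\varepsilon\le1/2$, $0\le\delta\le1/T$, and $C\log^2T/\varepsilon\le n\le\sqrt T$. There is a class $\mathcal Q$ with $|\mathcal Q|=|\mathcal X|\le n$ for which every $(\varepsilon,\delta)$-DP mechanism has RMS error $\Omega(\sqrt{n\log T/\varepsilon})$ on $n$-bounded fully-dynamic streams of length $T$.

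*Proof.* Let $m=\lfloor\sqrt T\rfloor$. Consider the $(2\varepsilon,1/m)$-DP mechanisms for the prefix sums of $m$ bits, with outputs clipped to $[0,m]$. Their vectors of mean squared errors, indexed by the input, form a convex set. By Theorem 2 and the minimax theorem, there is an input distribution $\pi$ on which all of them have mean squared error $\Omega(\log^3T/\varepsilon^2)$.

Given bits with prefix sums $P_t$, compute rounded estimates $\tilde P_t$ with the $\varepsilon$-DP tree mechanism. By (3), there is an integer $R=\Theta(\log^2T/\varepsilon)$ such that $\max_t|P_t-\tilde P_t|\le R-1$ except with probability $m^{-3}$. Call $y_t=P_t-\tilde P_t+R$ the *centered sequence*, and call it *valid* if it stays in $[0,2R]$. Let $\pi'$ be its distribution under $\pi$, conditioned on validity.

Let $K$ be the largest power of two with $2RK\le n$, and let $\mathcal X=[K]$. Take a $K\times K$ Hadamard matrix $H$ whose first row is all ones. The queries are $f_r(i)=(1+H_{ri})/2$.

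Any $K$ valid sequences, one for each item, define an $n$-bounded stream of $m$ phases. In each phase, each item has $2R$ timestamps. It uses an initial run of them to move its count to the next value. The total length is at most $mn\le T$.

Suppose $\mathcal M$ has RMS error $\alpha$. Row $r$ of $H$ equals $2f_r-f_1$, so its product with the histogram is estimated with RMS error $3\alpha$. Applying $H^{-1}=H^\top/K$ estimates the histogram with total expected squared error at most $9\alpha^2$.

We now build a prefix-sum mechanism. It centers its input, and outputs zeros if the result is invalid. Otherwise it assigns the centered sequence to a uniformly random item and draws the other $K-1$ sequences independently from $\pi'$. It runs $\mathcal M$, estimates the chosen item's count after each phase, adds $\tilde P_t-R$, and clips to $[0,m]$.

**Privacy.** Fix $\tilde P$ with $\max_t|P_t-\tilde P_t|\le R-1$. The input and each of its neighbors then have valid centered sequences, whose streams are neighbors. So the mechanism is $(2\varepsilon,\delta+m^{-3})$-DP, and $\delta+m^{-3}\le1/m$.

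**Accuracy.** Draw the input from $\pi$ and condition on validity. The $K$ sequences are then independent and identically distributed, and the chosen item is independent of them. The mean squared error is therefore at most $9\alpha^2/K$. Invalid sequences add at most $m^2\cdot m^{-3}$.

It follows that $\alpha^2=\Omega(K\log^3T/\varepsilon^2)=\Omega(n\log T/\varepsilon)$. ∎

## 4 New Algorithm for Fully-Dynamic Streams

The construction is recursive, so we allow many updates per timestamp. A *sequence of height $L$* is a list of datasets $D_0=\emptyset,D_1,D_2,\dots$ with indices below $2^L$. Two sequences are neighbors if one is obtained from the other by adding a fixed item to every $D_t$ with $t\ge s$, for some $s\ge1$. Neighboring streams give neighboring sequences. Restricting two neighbors to the same set of times, including time $0$, leaves them neighbors or makes them equal.

Until Section 4.4, fix a size bound $n\ge1$ and put $\lambda=\lceil\log(n+2)\rceil$. We say that height $L$ has *cost* $k$ if, for every $\varepsilon\in(0,1]$, there is an online mechanism with the following two properties.

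- It is $\varepsilon$-DP on all sequences of height $L$.
- On $n$-bounded sequences, its mean squared error for each $f\in\mathcal Q$ at each time $t$ is at most $\frac k\varepsilon(|D_t|+\frac k\varepsilon)$.

Our goal is a cost nearly linear in $L$. We start with a polynomial cost, and then show how to divide the height by about $B$ while multiplying the cost by little more than $B$.

### 4.1 Short Sequences

**Lemma 8.** If $\mathcal Q$ has static cost $A$, then height $L$ has cost $O(A(L+\lambda)^4)$.

*Proof.* Put $\Lambda=L+\lambda$. Spend $\varepsilon/2$ on the tree mechanism for $|D_t|$, and add the bound (3) to its output. Except with probability $n^{-2}$, this gives estimates with $|D_t|\le\bar n_t\le|D_t|+O(\Lambda^2/\varepsilon)$ for all $t$.

Assign time $t$ to the least class $j\in\{0,\dots,\lambda\}$ with $2^j\ge\min\{\bar n_t,n\}$. Let $C_0=\emptyset,C_1,\dots$ be the subsequence of one class. At the end of each dyadic interval $(a,b]$, run the static mechanism on the multiset differences $C_b\setminus C_a$ and $C_a\setminus C_b$, with budget $\varepsilon/(2L(\lambda+1))$. Answer a query by the signed sum of at most $2L$ of these releases, clipped to $[0,n]$.

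**Privacy.** Fix the size estimates. Within one class, a neighboring input affects at most $L$ intervals. In each of them it changes one of the two multisets by one item. The releases of all classes together therefore use at most $\varepsilon/2$.

**Accuracy.** If the size estimates are correct, every multiset used at time $t$ has at most $2^j\le2\bar n_t+1$ items. With $\kappa=2AL(\lambda+1)/\varepsilon$, the mean squared error is at most
$$4L^2\kappa(2^j+\kappa)=O(A\Lambda^4/\varepsilon)\cdot\big(|D_t|+A\Lambda^2/\varepsilon\big).$$
Incorrect size estimates add at most $n^2\cdot n^{-2}=1$. ∎

### 4.2 Decomposition by Age

Let $B=2^J$ with $J\ge1$, and let $w=\lceil L/B\rceil$. An *$i$-block* is a time interval of length $2^{iw}$ that starts at a multiple of its length.

Let $S^i_t$ be the multiset intersection of all $D_u$, where $u$ runs from the start of the $i$-block containing $t$ up to $t$. If a deletion always removes the newest copy of an item, these are the items that have survived since that block began. We have $D_t=S^0_t\supseteq S^1_t\supseteq\dots\supseteq S^B_t=\emptyset$. The *age groups*
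$$G^i_t=S^i_t\setminus S^{i+1}_t,\qquad 0\le i<B,$$
therefore partition $D_t$.

**Lemma 9.** The sequence $G^i$ is empty at the start of every $(i+1)$-block, and it only loses items within an $i$-block. For neighboring inputs, the two versions of $G^i$ differ within at most one $(i+1)$-block. They are joined by a chain of at most two neighbors.

*Proof.* At the start of an $(i+1)$-block, $S^i_t=S^{i+1}_t=D_t$. Within an $i$-block, $S^{i+1}_t=S^i_t\cap P$ for a fixed multiset $P$. So $G^i_t=S^i_t\setminus P$, which shrinks as $S^i_t$ does.

Now add an item $x$ at all times $t\ge s$. This leaves $S^i_t$ unchanged for $t<s$. It adds one copy of $x$ if the $i$-block of $t$ starts at or after $s$.

In the remaining case, let $a$ be the least original multiplicity of $x$ in the part of the block before $s$, and let $a_t$ be the least in $[s,t]$. The multiplicity in $S^i_t$ increases by
$$\min\{a,a_t+1\}-\min\{a,a_t\}=\mathbf 1[a_t<a],$$
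which is nondecreasing in $t$.

Thus $S^i$ gains one copy of $x$ from some time $s_i$ onward, where possibly $s_i=\infty$. Adding $x$ to $G^i$ from time $s_i$, and then removing $x$ from time $s_{i+1}$, gives the new version of $G^i$. The two versions differ on an interval. That interval contains no start of an $(i+1)$-block, since both versions are empty there. ∎

### 4.3 Mechanism for Each Age Group

Within one $(i+1)$-block, the group $G^i$ is refilled at most $2^w$ times, and it loses at most $n$ items after each refill. It is therefore sparse even if the original stream is dense. Private partitioning reduces its height to $w+\lambda$.

**Lemma 10.** Suppose height $w+\lambda$ has cost $k'$. For every $i$ and every $\varepsilon\in(0,1]$, there is an online mechanism for $G^i$ that is $\varepsilon$-DP with respect to the original sequence. On $n$-bounded inputs, its mean squared error for $f(G^i_t)$ is at most
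$$\kappa\Big(|G^i_t|+\frac\kappa B\Big),\qquad\text{where }\kappa=\frac{CJ(k'+L+\lambda)}\varepsilon.$$

*Proof.* We first describe one copy of the mechanism. Let $\varepsilon'=\varepsilon/(4(2J+1))$ and $\theta=16(L+1+2\lambda)/\varepsilon'$.

1. Make the start of every $i$-block a *checkpoint*. After each checkpoint $u$, run a new SVT with budget $\varepsilon'$ and threshold $\theta$ on the queries $|G^i_u|-|G^i_t|$, until the block ends. If it halts at $t$, make $t$ a checkpoint.
2. In each $(i+1)$-block, feed the values of $G^i$ at the checkpoints to a fresh mechanism of height $w+\lambda$ with budget $\varepsilon'$.
3. Return that mechanism's latest answer, clipped to $[0,n]$. If its horizon has been exceeded, return $0$.

We run $2J+1$ independent copies and post-process their answers as described below.

**Privacy.** By Section 2.3 and Lemma 9, the checkpoints of one copy are $2\varepsilon'$-DP. Given the checkpoints, only one instance in step 2 is affected, through a chain of at most two neighbors. Each copy is therefore $4\varepsilon'$-DP, and all copies together are $\varepsilon$-DP.

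**Accuracy of one copy.** Step 1 uses at most $2^{L+1}$ noise variables. Except with probability $n^{-2}$, all have magnitude at most $\theta/4$. In that case SVT halts only after the group has lost an item. Each $(i+1)$-block then has at most $2^w(n+1)<2^{w+\lambda}$ checkpoints, so the horizon is not exceeded. Moreover, $G^i_t$ is obtained from its value at the last checkpoint by removing at most $2\theta$ items.

Write $a=|G^i_t|$. The mean squared error of one copy is at most
$$\frac{2k'}{\varepsilon'}\Big(a+2\theta+\frac{k'}{\varepsilon'}\Big)+8\theta^2+1\le v:=\gamma(a+\gamma),$$
for a public value $\gamma=\Theta((k'+L+\lambda)/\varepsilon')$.

**Combining the copies.** The median of the copies errs by more than $z$ only if $J+1$ copies do. This has probability at most $(4v/z^2)^{J+1}$. Integrating shows that the median has mean squared error at most $8v$. Our answer is
$$y=\max\{0,\ \text{median}-7\gamma\}.$$

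If $a\ge\gamma$, the mean squared error of $y$ is at most $16v+98\gamma^2\le130\gamma a$.

If $a<\gamma$, then $v\le2\gamma^2$ and $0\le f(G^i_t)\le a<\gamma$. Hence
$$\mathbf Ey^2\le\int_{6\gamma}^\infty2z\Big(\frac{8\gamma^2}{z^2}\Big)^{J+1}dz\le8\gamma^24^{-J}\le\frac{8\gamma^2}B.$$
The mean squared error is then at most $a^2+\mathbf Ey^2\le\gamma a+8\gamma^2/B$. Taking $\kappa\ge130\gamma$ covers both cases. ∎

The division by $B$ in Lemma 10 matters below. It keeps the noise from many nearly empty groups from accumulating.

### 4.4 Putting the Groups Together

Splitting the budget evenly among the groups would lose one factor $B$ in the cost. Adding their biases would lose another. We avoid the second loss by measuring a few random groups more accurately and using them to correct the bias of the rest.

**Lemma 11.** If height $\lceil L/B\rceil+\lambda$ has cost $k'$, then height $L$ has cost $CBJ^4(k'+L+\lambda)$.

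*Proof.* Before reading the input, order the $B$ groups uniformly at random. For $j=0,\dots,J$, let $I_j$ consist of the first $2^j$ groups. For each $j$ and each $i\in I_j$, run Lemma 10 with budget $\varepsilon/((J+1)2^j)$. Fix a query and a time, and let $y_i^j$ be the answer of that run. We return
$$\sum_{i=0}^{B-1}y_i^J+\sum_{j=0}^{J-1}\frac B{2^j}\sum_{i\in I_j}\big(y_i^j-y_i^{j+1}\big). \tag{8}$$

**Privacy.** The order is independent of the data, and the budgets sum to $\varepsilon$.

**Accuracy.** For the analysis, generate $y_i^j$ for every pair $(i,j)$, independently of the order. The parameter of Lemma 10 at level $j$ is $2^j\kappa_0$, where $\kappa_0=O(J^2(k'+L+\lambda)/\varepsilon)$. Put $V=B\kappa_0(|D_t|+B\kappa_0)$. Since the groups partition $D_t$,
$$\sum_i\mathbf E\big(y_i^j-f(G^i_t)\big)^2\le2^j\kappa_0\big(|D_t|+2^j\kappa_0\big)\le\frac{2^jV}B. \tag{9}$$

Given all the $y_i^j$, the expectation of (8) over the order telescopes to $\sum_iy_i^0$. By Cauchy–Schwarz and (9), this sum estimates $f(D_t)$ with mean squared error at most $V$.

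The $j$-th correction in (8) uses a sample of $2^j$ groups drawn without replacement. Its conditional variance is at most
$$\frac B{2^j}\sum_i\big(y_i^j-y_i^{j+1}\big)^2,$$
which has expectation at most $6V$ by (9).

By the triangle inequality in $L^2$, the RMS error of (8) is at most $(1+\sqrt6J)\sqrt V\le4J\sqrt V$. This gives cost $16J^2B\kappa_0\varepsilon$, as claimed. ∎

Let $\Gamma(L)$ denote a factor of the form $2^{O(\sqrt{\log L\,\log\log L})}$. It is $L^{o(1)}$, and it absorbs fixed powers of $\log L$.

**Theorem 12.** Suppose $\mathcal Q$ has static cost $A$. For every $\varepsilon\in(0,1]$ and $T\ge16$, there is an online $\varepsilon$-DP mechanism for fully-dynamic streams of length $T$ with the following guarantee. For every stream, time $t$ and query $f\in\mathcal Q$, the RMS error is at most $\sqrt{\kappa_t(n_t+\kappa_t)}$, where
$$\kappa_t=\frac A\varepsilon\,\log T\cdot\Gamma(\log T)\cdot\log^3(n_t+2/\varepsilon).$$

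*Proof.* Let $L=\lceil\log(T+1)\rceil$, $J=\lceil\sqrt{\log L\log\log L}\,\rceil$ and $B=2^J$. We first keep the size bound $n$, assuming $\lambda=O(L)$.

Set $L_0=L$ and $L_{i+1}=\lceil L_i/B\rceil+\lambda$. By induction, $L_i\le L/B^i+4\lambda$. Let $r\ge0$ be the least integer with $B^r\ge L/\lambda$. Then
$$L_r\le5\lambda,\qquad B^r=O(BL/\lambda),\qquad r\le\lceil(\log L)/J\rceil.$$
Apply Lemma 8 at height $L_r$, and then apply Lemma 11 $r$ times. The resulting cost of height $L$ is at most
$$(CJ^4)^r\Big(B^r\cdot O(A\lambda^4)+\sum_{i<r}B^{i+1}(L_i+\lambda)\Big)=(CJ^4)^r\cdot O\big(BL(A\lambda^3+r)\big)\le A\lambda^3L\,\Gamma(L). \tag{10}$$

It remains to remove the size bound. Spend $\varepsilon/2$ on size estimates as in Lemma 8. Except with probability $T^{-2}$, they satisfy $n_t\le\bar n_t\le n_t+O(L^2/\varepsilon)$ for all $t$.

Assign time $t$ to the least class $j\ge0$ with $2^{2^j}\ge\min\{\bar n_t,T\}$. There are $O(\log L)$ classes, and we divide the remaining budget equally among them. On the subsequence of class $j$, run the mechanism of (10) with $n=2^{2^j}$, and clip its answers to $[0,T]$. The whole mechanism is $\varepsilon$-DP by composition.

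When the size estimates are correct, every subsequence obeys its size bound. The class used at time $t$ then has $\lambda=O(\log L\cdot\log(n_t+2/\varepsilon))$. Incorrect estimates add at most $1$ to the mean squared error. Substituting into (10) proves the theorem. ∎

The horizon need not be known. We can run one instance for each $T=2^{2^j}$, $j\ge2$, with budget $\varepsilon/j^2$, and answer from the shortest instance that covers $t$. This replaces $\log T$ by $\log t$ for $t\ge16$. To answer all of $\mathcal Q$ at a given time with probability $1-\beta$, we can divide the budget among $O(\log(2|\mathcal Q|/\beta))$ copies and take medians.

**Corollary 13.** Let $n,T$ exceed an absolute constant, $1/\log T\le\varepsilon\le1$, and $0\le\delta\le(\varepsilon/\log T)^2$. For basic counting on $n$-bounded fully-dynamic streams of length $T$, both the optimal error and the optimal RMS error lie between $c\alpha^*$ and $\alpha^*\,\Gamma(\log T)$.

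*Proof.* Theorem 6 gives the lower bound. For the upper bound, answer zero if $n\le\log T/\varepsilon$, and use the binary tree mechanism if $n\ge\ell\log T/\varepsilon$. In between, $\log(n+2/\varepsilon)=O(\log\log T)$. There, Theorem 12 with $A=\sqrt2$ gives RMS error $\sqrt{n\log T/\varepsilon}\cdot\Gamma(\log T)$. ∎

**Corollary 14.** Fix $\varepsilon\le1/2$. Suppose there are constants $a,b\ge0$ such that every class of static cost $A$ has an $(\varepsilon,1/T)$-DP fully-dynamic mechanism with RMS error
$$O\Big(\big(\sqrt{n_t}\,\log^aT+\log^bT\big)\cdot\big(A\log(n_t+2)\big)^b\Big).$$
Then $a\ge1/2$. Conversely, every $a>1/2$ is achievable with $b=3$, even under $\varepsilon$-DP.

*Proof.* The converse follows from Theorem 12. For the first claim, apply Theorem 7 with $n=\lceil\log^{2b+3}T\rceil$. By Appendix A, its query class has $A=O((\log\log T)^2)$. The assumed bound is then $\sqrt n\,\log^{a+o(1)}T$, while Theorem 7 requires $\Omega(\sqrt{n\log T})$. ∎

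## References

[1] Y. Qiu and K. Yi. Differential privacy on dynamic data. arXiv:2209.01387, 2022.

[2] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

[3] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[4] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[5] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[6] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. In *ICALP*, 2010.

[7] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum. Pure differential privacy for rectangle queries via private partitions. In *ASIACRYPT*, 2015.

[8] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. In *COLT*, 2024.

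[9] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[10] M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. In *SODA*, 2023.

[11] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu. On differentially private counting on trees. In *ICALP*, 2023.

[13] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[14] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[15] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

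[16] A. Aamand, J. Y. Chen, and S. Silwal. Skirting additive error barriers for private turnstile streams. arXiv:2602.10360, 2026.

[17] T. S. Jayram, R. Kumar, and D. Sivakumar. Two applications of information complexity. In *STOC*, 2003.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix A: The Static Cost of Arbitrary Queries

Let $A_0=\log(2|\mathcal X|)\log(2|\mathcal Q|)$. Fitzsimons [4] considers datasets of a public size $m$, with neighbors differing by the replacement of one item. He gives an $\varepsilon$-DP mechanism whose expected maximum error over $\mathcal Q$, in unnormalized counts, is $O(\sqrt{A_0m/\varepsilon})$. We convert this guarantee into (1).

First release $m=\max\{1,\lceil|D|+\mathrm{Lap}(2/\varepsilon)\rceil\}$. Keep the first $m$ items of $D$ in a fixed order of $\mathcal X$. If there are too few, pad with a new item on which all queries vanish. For fixed $m$, neighboring datasets now differ by at most one replacement, so we can run the mechanism of [4] with budget $\varepsilon/2$.

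We have $\mathbf Em\le|D|+O(1/\varepsilon)$, and the expected number of discarded items is $O(1/\varepsilon)$. Each answer therefore has expected absolute error at most
$$\eta=O\Big(\sqrt{\frac{A_0}\varepsilon\Big(|D|+\frac1\varepsilon\Big)}\Big).$$

Finally, take the median of five independent runs, each with budget $\varepsilon/5$. Its error exceeds $z$ with probability $O((\eta/z)^3)$, so its mean squared error is $O(\eta^2)$. This proves (1) with $A=O(A_0)$.
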